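# Alarm-Constrained Distributed Quickest Change Detection in Heterogeneous Sensor Networks: One-Shot vs Multi-Shot Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous distributed quickest change detection (HetDQCD) is studied when each sensor may send at most $K$ alarms. For one-shot schemes ($K=1$), the smallest worst-case detection delay over *all* local rules and *all* fusion rules is determined up to $o(1)$ as the average run length to false alarm $\gamma$ grows. If the most informative group has $n$ sensors with divergence $\mathcal I$, the first CUSUM alarm from that group misses the optimum by exactly $(\log n-1+1/n)/\mathcal I$. An age-weighted CUSUM with anonymous alarms closes this gap. Further alarms are shown to be worthless as long as $\log K=o((\log\gamma)^{1/4})$, and the exponent $1/4$ is sharp for $n\ge2$. For $K=\gamma^\beta$, the first order optimal delay is found for every $0\le\beta<1$, and divergence-weighted voting is shown to be second order optimal on explicit intervals of $\beta$.

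## I. Introduction

Quickest change detection seeks to detect a change in distribution with small delay and rare false alarms. With centralized data, Page's CUSUM test [1] is asymptotically optimal [2], and in fact exactly optimal [3], under Lorden's criterion.

In a sensor network, the answer depends on how much the sensors may say. If they can report repeatedly, Mei's consensus rule [4] is first order optimal, and the scheme of Fellouris and Moustakides [5] has bounded loss. At the other extreme are one-shot schemes, in which each sensor reports once. Tartakovsky and Veeravalli [6] analyzed the first and the last CUSUM alarm. Banerjee and Fellouris [7] obtained the second order delay of the $M$-th alarm, which favors $M=1$ for identical sensors; see also [8]. Hadjiliadis, Zhang and Poor [9] proved that the first alarm is asymptotically optimal in a different model, where the sensors change at different times.

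Li and Huang [10] considered heterogeneous sensors. They found that the first alarm need not be the best $M$-th alarm, and that it can be better still to listen only to the most informative group. They also proposed weighting votes by Kullback-Leibler divergence (KLD), a rule examined further in [11]. These works compare fusion rules applied to local CUSUM tests with constant thresholds. To our knowledge, no lower bound matched to the class of all one-shot schemes was available for a common change time.

This leaves two questions: *1) What is the best one-shot scheme when the local rules are also free? 2) How many alarms must a sensor be allowed before anything better is possible?* For the first, we find the optimal delay up to $o(1)$. The optimal scheme silences all but the most informative sensors and stops at the first alarm. Its local test, however, is not the CUSUM test, unless only one such sensor exists. For the second, we show that nothing is gained until $\log K$ is of order $(\log\gamma)^{1/4}$, and we then follow the optimal delay through polynomial budgets up to the centralized rate. All lower bounds allow an alarm to carry the sensor's identity and its entire record of observations.

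The proofs borrow the weights $(1-e^{W_t})^+$ from Moustakides [3], the selection of time blocks from Lai [12], and the optimal stopping problem for open-ended tests from [13], [14]. Transmitting only large statistics is an established way to save communication [15], [16]. The lower bounds below show when it cannot be improved.

Section II gives the model and Section III the proposed rule. Section IV states and discusses the results, Section V evaluates them on an example, and Section VI concludes. Proofs are in the Appendix.

## II. Background

### A. Problem formulation

A fixed number $N$ of independent sensors form groups $\mathcal G_1,\dots,\mathcal G_L$ of sizes $N_1,\dots,N_L$. A sensor in $\mathcal G_l$ makes independent observations with density $f_l$ at times $t\le\nu$ and $g_l$ at times $t>\nu$. The two densities are mutually absolutely continuous. Write $P_\nu$ for the resulting law and $\mathcal F_t$ for the $\sigma$-algebra of all observations up to $t$. A stopping time $\rho$ is evaluated by
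$$\mathrm{ARL}(\rho)=E_\infty[\rho],\qquad \mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].$$

Let $Z_t^i$ be the log-likelihood ratio of the $t$-th observation of sensor $i$. For $i\in\mathcal G_l$, it has mean $\mathcal I_l$ and variance $\sigma_l^2$ under $P_0$. We assume that $0<\mathcal I_1<\dots<\mathcal I_L$, that all $\sigma_l^2$ are finite, and that $Z_t^i$ is non-arithmetic for $i\in\mathcal G_L$. We abbreviate
$$n=N_L,\qquad \mathcal I=\mathcal I_L,\qquad \sigma=\sigma_L.$$

### B. Local CUSUM

Dropping the sensor index when possible, put
$$S_t=\sum_{s\le t}Z_s,\qquad W_t=\max_{0\le k<t}(S_t-S_k),\qquad \theta(x)=\inf\{t\ge1:W_t\ge x\}.$$
Let $\theta^{(M)}(x)$ be the $M$-th smallest of $\theta_i(x)$, $i\in\mathcal G_L$, with $\theta^{(M)}=\infty$ for $M>n$. The *first alarm within* $\mathcal G_L$ of [10] is $\theta^{(1)}(h)$, and its EDD is
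$$D(h)=E_0[\theta^{(1)}(h)].$$
By [7] and [10, Theorem 3], as $t\to\infty$,
$$E_0\big[M\text{-th smallest of }\theta_i(\mathcal I_lt),\ i\in\mathcal G_l\big]=t+\xi_{M,l}\sqrt t+o(\sqrt t),\tag{1}$$
where $\xi_{M,l}$ is the mean of the $M$-th smallest of $N_l$ independent $N(0,\sigma_l^2/\mathcal I_l^2)$ variables.

Two constants of the top group are needed. The first is $\zeta=E[e^{-\chi}]$, where $\chi$ is the limiting overshoot of $S_t$ over a high level under $P_0$. The second is $\kappa=\lim_t E_\infty[(1-e^{W_t})^+]>0$. Lemma 2 shows that $\mathrm{ARL}(\theta^{(1)}(h_\gamma))\sim\gamma$ for
$$h_\gamma=\log(n\kappa\zeta\gamma).\tag{2}$$

### C. $K$-shot schemes

At each time, each sensor either stays silent or sends an alarm, according to any function of the time and its own observations. It sends at most $K$ alarms in total and receives no feedback. An alarm may carry any message. The fusion center uses any stopping time $\rho$ based on what it has received. Define
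$$\mathrm{EDD}^*(\gamma,K)=\inf\{\mathrm{EDD}(\rho):\ K\text{-shot schemes with }\mathrm{ARL}(\rho)\ge\gamma\}.$$
A scheme is *anonymous* if the fusion center uses only the number of alarms in each slot. As in [10], every sensor knows its own type.

## III. Proposed Age-Weighted First Alarm

Let $\bar\Phi$ be the standard normal tail function. For a threshold $h$ and a cap $B\ge0$, define
$$w(t)=\bar\Phi\!\left(\frac{t-h/\mathcal I}{\sigma\sqrt h/\mathcal I^{3/2}}\right)^{n-1},\qquad b(t)=\min\{B,-\log w(t)\}.\tag{3}$$

- **Age-weighted first alarm.** Sensors outside $\mathcal G_L$ stay silent. Each sensor in $\mathcal G_L$ sends one alarm, at time
$$\tau=\inf\{t\ge 1:V_t\ge h\},\qquad V_t=\max_{0\le k<t}\,[S_t-S_k-b(t-k)].\tag{4}$$
The fusion center stops at $\rho_{h,B}=\min_{i\in\mathcal G_L}\tau_i$.

The motivation is as follows. A sensor that reaches level $h$ exactly $t$ slots after the change is the first to do so with probability about $w(t)$. Raising its threshold by $b(t)$ at that age costs about $w(t)b(t)/\mathcal I$ in delay, and multiplies the false alarms of that age by $e^{-b(t)}$. Slow crossings seldom win the race after a change, yet they cause their full share of false alarms. Balancing the two effects gives $b=-\log w$.

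## IV. Analysis of Alarm-Constrained Schemes

### A. Small budgets

Our main result identifies the optimal delay up to a vanishing term.

**Theorem 1.** *Let $K=K(\gamma)\ge1$ satisfy $\log K=o((\log\gamma)^{1/4})$. Then, as $\gamma\to\infty$,*
$$\mathrm{EDD}^*(\gamma,K)=D(h_\gamma)-\frac{\log n-1+1/n}{\mathcal I}+o(1).\tag{5}$$
*For each fixed $B$, there is a threshold $h=\log(\kappa\zeta\gamma(1+ne^{-B}))+o(1)$ for which the anonymous one-shot rule $\rho_{h,B}$ has $\mathrm{ARL}\ge\gamma$ and exceeds (5) by at most $ne^{-B}/\mathcal I+o(1)$.*

*Proof:* See Appendix.

Letting $B$ grow slowly with $\gamma$ attains (5). The range of $K$ cannot be enlarged.

**Theorem 2.** *If $n\ge2$ and $\log K/(\log\gamma)^{1/4}\to\infty$, then*
$$\mathrm{EDD}^*(\gamma,K)-\mathrm{EDD}^*(\gamma,1)\to-\infty,$$
*and such a gain is achieved by an anonymous scheme.*

*Proof:* See Appendix.

### B. Polynomial budgets

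Put $\mathcal J_l=\sum_{j\ge l}N_j\mathcal I_j$, with $\mathcal J_{L+1}=0$.

**Theorem 3.** *Let $K=\lceil\gamma^\beta\rceil$ with $0\le\beta<1$. Then*
$$\mathrm{EDD}^*(\gamma,K)\sim d(\beta)\log\gamma,\qquad d(\beta)=\min_{1\le l\le L}\max\Big\{\frac1{\mathcal J_l},\frac{1-\beta}{\mathcal I_l}\Big\}.\tag{6}$$
*This is attained by anonymous consensus within $\mathcal G_l\cup\dots\cup\mathcal G_L$, for a minimizing $l$. Suppose further that, for some $l$ and some integer $1\le M\le N_l$,*
$$\mathcal J_{l+1}+(M-1)\mathcal I_l<\frac{\mathcal I_l}{1-\beta}<\mathcal J_{l+1}+M\mathcal I_l.\tag{7}$$
*Then, with $t_\gamma=(1-\beta)(\log\gamma)/\mathcal I_l$,*
$$\mathrm{EDD}^*(\gamma,K)=t_\gamma+\xi_{M,l}\sqrt{t_\gamma}+o(\sqrt{t_\gamma}).\tag{8}$$
*This is attained by weighted voting within the same groups, with the KLDs as weights and quorum $\mathcal J_{l+1}+M\mathcal I_l$. In both rules, the fusion center also stops once it has received $K$ alarms in total.*

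*Proof:* See Appendix.

### C. Discussions

By Theorem 1, the first alarm within $\mathcal G_L$ is optimal among all one-shot schemes up to a constant, and the constant is positive for every $n\ge2$. In particular, local CUSUM tests with the first alarm are suboptimal even in a homogeneous network. Since $D(h+x)=D(h)+x/\mathcal I+o(1)$ by Lemma 1, the gain is equivalent to multiplying the ARL by
$$n\,e^{-1+1/n},$$
whatever the distributions are. Running $n$ CUSUM tests in parallel divides the ARL by $n$. Age weighting recovers all of this factor except $e^{1-1/n}<e$.

There is also no price of anonymity in (5). The lower bound allows identities and arbitrary messages, while $\rho_{h,B}$ uses neither. The anonymous $M$-th alarm with KLD-proportional thresholds and the choice $M=N-n+1$ of [10] does lose order $\sqrt{\log\gamma}$ when $L\ge2$. Indeed, in [10, Theorem 3], the $M$-th smallest of all $N$ Gaussian variables is at least the smallest of the $n$ in the top group, and is strictly larger with positive probability. That loss disappears once the weaker sensors are silenced.

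Finally, Theorem 3 gives an optimality property to two proposals of [10]. Group selection is first order optimal at every polynomial budget, and KLD weights are second order optimal under (7). Condition (7) covers all but finitely many points of the sloped pieces of $d$. We do not determine the second order term on the flat pieces.

## V. Numerical Examples

The following values are computed from the formulas above; they are not simulations.

| $n$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| Delay saved, times $\mathcal I$ | 0 | 0.193 | 0.432 | 0.636 | 1.204 |
| ARL factor | 1 | 1.21 | 1.54 | 1.89 | 3.33 |

Consider the network from [10] with three groups of three sensors, $f_l=N(0,1)$ and $g_l=N(l/3,1)$. Here $\mathcal I_l=l^2/18$, so
$$d(\beta)=\min\Big\{\max\{\tfrac23,\,2(1-\beta)\},\ \max\{\tfrac6{13},\,\tfrac92(1-\beta)\},\ \max\{\tfrac37,\,18(1-\beta)\}\Big\}.$$
To first order, no scheme can profit from the middle group unless $\beta>23/27$, or from the weakest group unless $\beta>38/39$. The centralized coefficient $3/7$ is reached at $\beta=41/42$. Within the top group, the optimal quorum is two for $0<\beta<1/2$ and three for $1/2<\beta<2/3$.

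## VI. Conclusions

We determined the optimal one-shot delay in HetDQCD up to $o(1)$ and attained it with an anonymous age-weighted first alarm. We located the budget at which further alarms begin to help, and found the optimal delay for polynomial budgets. Open directions include the critical regime $\log K\asymp(\log\gamma)^{1/4}$, the rate of convergence in (5), and networks whose size grows with $\gamma$.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[4] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029.

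[6] A. G. Tartakovsky and V. V. Veeravalli, "Asymptotically optimal quickest change detection in distributed sensor systems," *Sequential Anal.*, vol. 27, 2008.

[7] S. Banerjee and G. Fellouris, "Decentralized sequential change detection with ordered CUSUMs," *Proc. IEEE ISIT*, 2016.

[8] G. Fellouris, E. Bayraktar, and L. Lai, "Efficient Byzantine sequential change detection," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] O. Hadjiliadis, H. Zhang, and H. V. Poor, "One shot schemes for decentralized quickest change detection," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] W.-H. Li and Y.-C. Huang, "Bandwidth-constrained distributed quickest change detection in heterogeneous sensor networks: Anonymous vs non-anonymous settings," arXiv:2202.02697.

[11] W.-H. Li and Y.-C. Huang, "Syndrome-based fusion rules in heterogeneous distributed quickest change detection," arXiv:2405.06933.

[12] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

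[13] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[14] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, 1977.

[15] K. Liu, R. Zhang, and Y. Mei, "Scalable SUM-shrinkage schemes for distributed monitoring large-scale data streams," arXiv:1603.08652.

[16] X. Ren *et al.*, "Quickest change detection in adaptive censoring sensor networks," arXiv:1503.04999.

[17] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[18] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proc. Nat. Acad. Sci.*, vol. 33, 1947.

[19] V. V. Petrov, *Limit Theorems of Probability Theory*. Oxford Univ. Press, 1995.

[20] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

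## Appendix

Here $P$ and $E$ mean $P_0$ and $E_0$. The letters $C,c$ denote positive constants, which may depend on the model and on the fixed parameters $B,\lambda$. We use four standard properties.

**(P1)** Each of $P_\infty(W_t\ge x)$, $P_\infty(\sup_tS_t\ge x)$ and $P(\inf_tS_t\le-x)$ is at most $e^{-x}$. Also $\omega=E[e^{-Z/2}]<1$, so $P(S_t\le0)\le\omega^t$. Hence the time $\bar\theta(x)=\inf\{t:W_s\ge x\ \forall s\ge t\}$ satisfies $E[\bar\theta(x)-\theta(x)]\le C$.

**(P2)** For the top group, let $T(z)=\inf\{s\ge0:S_s\ge z\}$ and $u(z)=E[T(z)]$. By renewal theory [17], $u(z)=z^+/\mathcal I+O(1)$ on $\mathbb R$. As $z\to\infty$, we have $S_{T(z)}-z\Rightarrow\chi$ and $u(z)=(z+E\chi)/\mathcal I+o(1)$. As $x\to\infty$, the overshoot $W_{\theta(x)}-x$ is tight, and $(\theta(x)-x/\mathcal I)/(\sigma\sqrt x/\mathcal I^{3/2})\Rightarrow N(0,1)$.

**(P3)** For a sensor of type $l$ and $\delta>0$, Doob's inequality and the uniform integrability of $(S_t-t\mathcal I_l)^2/t$ give $P(\max_{s\le t}|S_s-s\mathcal I_l|\ge\delta t)=o(1/t)$. Also $\sum_tP(|S_t-t\mathcal I_l|\ge\delta t)<\infty$ [18]. Therefore
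$$P\big(\theta(x)\le(1-\delta)x/\mathcal I_l\big)=o(1/x),\qquad E\big[(\theta(x)-(1+\delta)x/\mathcal I_l)^+\big]\to0.$$
Moreover, $\sup_xP(x\le S_t\le x+y)\le C(1+y)/\sqrt t$ [19, Ch. 2].

**(P4)** Let $c_0=1$ and $c_t=(1-e^{W_t})^+$. Induction gives $e^{W_t}=\sum_{\nu<t}c_\nu e^{S_t-S_\nu}$, as in [3]. By a change of measure, every local stopping time $\tau\ge1$ satisfies
$$P_\infty(\tau\le m)=\sum_{\nu=0}^{m-1}E_\nu\big[c_\nu e^{-W_\tau};\ \nu<\tau\le m\big].\tag{9}$$
On $\{c_\nu>0\}$, the process $W_{\nu+\cdot}$ is a CUSUM started afresh at $\nu$. Since $W_t$ has the law of $\max_{1\le k\le t}S_k$ under $P_\infty$, the mean $E_\infty[c_\nu]$ decreases to a positive limit. For the top group this limit is $\kappa$.

### A. Proof of Theorem 1

Fix a large constant $A$, and write
$$\ell=h-A,\qquad \theta_i=\theta_i(\ell),\qquad \theta^{(1)}=\theta^{(1)}(\ell),\qquad J=\lceil h^{1/4}\rceil.$$
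The symbol $o_A(1)$ denotes a quantity that vanishes when first $h\to\infty$ and then $A\to\infty$. By (P2), $w(\theta)$ converges in law to $U^{n-1}$, with $U$ uniform on $(0,1)$. Thus
$$nE[w(\theta)]\to1,\qquad -nE[w(\theta)\log w(\theta)]\to1-1/n.\tag{10}$$
By (P2) again, whenever $x-h$ and $j$ are $o(\sqrt h)$,
$$\sup_t\big|P(\theta(x)>t+j)^{n-1}-w(t)\big|\to0.\tag{11}$$

Choose $\delta_0>0$ with $(1+\delta_0)\mathcal I_l<\mathcal I$ for all $l<L$, and put
$$H=\lceil(1+\delta_0)h/\mathcal I\rceil,\qquad \ell_0=h-\log K-5\log h.$$
The proof rests on three lemmas, which are proved in the following subsections.

**Lemma 1.** *We have*
$$D(h)=E[\theta^{(1)}]+nE[w(\theta)u(h-W_\theta)]+o(1).\tag{12}$$
*Let $a(\cdot)$ be a function bounded uniformly in $h$ and $A$, and let $\eta_i=\theta_i(h+a(\theta_i))$ for $i\in\mathcal G_L$. Then*
$$E[\min_i\eta_i]=D(h)+\frac n{\mathcal I}E[w(\theta)a(\theta)]+o_A(1),\qquad e^hE[e^{-W_\eta}]=\zeta E[e^{-a(\theta)}]+o_A(1).$$
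*In particular, $D(h+x)=D(h)+x/\mathcal I+o(1)$ for fixed $x$.*

**Lemma 2.** *If the time $\tau$ in (4) satisfies $e^hE[e^{-W_\tau}]\le r+o(1)$ for a constant $r>0$, then $\mathrm{ARL}(\rho_{h,B})\ge(1-o(1))e^h/(n\kappa r)$. Moreover, $\mathrm{ARL}(\theta^{(1)}(h))\sim e^h/(n\kappa\zeta)$.*

**Lemma 3.** *Let $\log K=o(h^{1/4})$ and fix $\lambda>0$. For $i\in\mathcal G_L$, let $\eta_i\in[1,\infty]$ be a stopping time of sensor $i$, possibly using independent private randomization. Put $R=e^h\sum_iE[e^{-W^i_{\eta_i}};\eta_i\le H]$. Then, uniformly over these times,*
$$E\big[\min\{\min_i\eta_i,\ \theta^{(2)}(\ell_0),\ H\}\big]+\frac{\lambda R}{\mathcal I}\ \ge\ D(h)+\frac{\log(\lambda\zeta)+2-1/n}{\mathcal I}-o(1).\tag{13}$$

*Achievability.* Fix $B$ and $\epsilon>0$. Since $0\le b\le B$, we have $\theta(h)\le\tau\le\theta(h+B)$. The event
$$\mathcal E=\Big\{\inf_{k>J}S_k\ge B,\ \ \theta(h+B)\le\theta+J\Big\}$$
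has probability tending to one. On $\mathcal E$, for $\theta\le t\le\theta+J$,
$$W_t-b(t)\le V_t\le W_t-b(t-J).$$
The left inequality holds because $b$ is nondecreasing. For the right one, use monotonicity for the terms of (4) with $k\le J$, and $S_t-S_k\le W_t-B$ for those with $k>J$.

The function $b$ is Lipschitz with constant $O(h^{-1/2})$. So $|V_t-W_t+b(\theta)|\le\epsilon$ on this range for large $h$. Put $\eta^\pm=\theta(h+b(\theta)\pm\epsilon)$. On $\mathcal E$, it follows that $\eta^-\le\tau\le\eta^+$ and $W_\tau\ge W_{\eta^-}-2\epsilon$. Off $\mathcal E$, we still have $W_\tau\ge h$, and $\tau-\theta$ is stochastically dominated by the integrable variable $T(A+B)$.

Apply Lemma 1 to $\eta^\pm$, and use (10) together with $b\le-\log w$ and $e^{-b}\le w+e^{-B}$. Letting $A\to\infty$ and $\epsilon\to0$ gives
$$E[\rho_{h,B}]\le D(h)+\frac{1-1/n}{\mathcal I}+o(1),\qquad e^hE[e^{-W_\tau}]\le\zeta\Big(\frac1n+e^{-B}\Big)+o(1).$$
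Observations before the change only add terms to the maximum in (4), so $\mathrm{EDD}(\rho_{h,B})=E[\rho_{h,B}]$. By Lemma 2, the ARL is at least $\gamma$ for some $h=h_\gamma-\log n+\log(1+ne^{-B})+o(1)$. The last assertion of Lemma 1 now gives the claimed upper bound.

*Converse.* Put $h=h_\gamma$ and fix $\epsilon>0$. Suppose that, along a sequence $\gamma\to\infty$, there are $K$-shot schemes with
$$\mathrm{EDD}(\rho)\le D(h)-(\log n-1+1/n+\epsilon)/\mathcal I.\tag{14}$$
We show that their ARL is at most $(1+o(1))e^{-\epsilon}\gamma$, which proves (5).

Divide time into blocks of length $m=\lceil h^2\rceil$, and consider the blocks that begin before the fusion center has stopped. Let $q$ be the conditional $P_\infty$-probability, given the past, that the block contains an alarm or the stopping time. Call the block *busy* if $q>q_0:=Kmhe^{-h}$, and *quiet* otherwise. At most $NK+1$ blocks contain an alarm or the stopping time. So the expected total length of the busy blocks is at most $m(NK+1)/q_0=o(\gamma)$.

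It suffices to prove that, uniformly over quiet blocks,
$$P_\infty(\rho\text{ lies in the block}\mid\text{past})\ge(1-o(1))\,me^{\epsilon}/\gamma.\tag{15}$$
Indeed, these conditional probabilities have expected sum at most one. Then (15) bounds the expected total length of the quiet blocks by $(1+o(1))e^{-\epsilon}\gamma$.

Condition on the past of a quiet block and move the time origin to its start. Compute $W^i$ and $c^i$ from this origin. Let $\alpha_i$ be the next alarm time of sensor $i$. Let $\tau_i$ be the time at which the fusion center would stop if all other sensors stayed silent. Both are stopping times of sensor $i$ alone.

Without any alarm, the fusion center does not stop in the block, since otherwise $q=1$. Thus $\tau_i\le m$ implies $\alpha_i\le\tau_i$. The events $\{\tau_i\le m,\ \alpha_j>m\ \forall j\ne i\}$ are therefore disjoint, and independence gives
$$P_\infty(\rho\le m)\ge(1-q)\sum_{i\in\mathcal G_L}P_\infty(\tau_i\le m).\tag{16}$$

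Fix $0\le\nu\le m-H$, and define a probability measure $Q$ by
$$\frac{dQ}{dP_\nu}=\prod_{i=1}^N\frac{c^i_\nu\mathbf 1\{\alpha_i>\nu\}}{\kappa^i},\qquad \kappa^i=E_\infty[c_\nu^i;\alpha_i>\nu].$$
By (P4), the $\kappa^i$ are bounded away from zero, and $\kappa^i\ge\kappa-q$ for $i\in\mathcal G_L$. The density is $\mathcal F_\nu$-measurable, so $E_Q[\rho-\nu]\le\mathrm{EDD}(\rho)$. Under $Q$, the sensors are independent, $\rho>\nu$, and each $W^i_{\nu+\cdot}$ is a fresh post-change CUSUM. Let $\theta_i(\cdot)$ now refer to these fresh processes, and put $\eta_i=\tau_i-\nu$.

Applying (9) to $\alpha_i$ and keeping only the term $\nu$ gives
$$Q\big(\alpha_i-\nu\le H,\ \alpha_i-\nu<\theta_i(\ell_0)\big)\le e^{\ell_0}q_0/\kappa^i=O(h^{-2}).$$
For $i\notin\mathcal G_L$, (P3) gives $Q(\theta_i(\ell_0)\le H)=o(1/h)$. Outside these exceptional events, suppose that $\rho-\nu\le H$ and $\rho-\nu<\theta^{(2)}(\ell_0)$. Then exactly one sensor $i$ has sent alarms in the block by time $\rho$. It belongs to $\mathcal G_L$, and $\rho=\tau_i$. Since $H=O(h)$, we conclude that
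$$E_Q\big[\min\{\min_{i\in\mathcal G_L}\eta_i,\ \theta^{(2)}(\ell_0),\ H\}\big]\le\mathrm{EDD}(\rho)+o(1).$$

Combine this with (14) and Lemma 3, taking $\lambda=1/(n\zeta e^\epsilon)$. The result is $\lambda R\ge1-o(1)$, uniformly in $\nu$ and in the past. Now apply (9) to each $\tau_i$ and sum over $\nu\le m-H$:
$$\sum_{i\in\mathcal G_L}P_\infty(\tau_i\le m)\ge(1-o(1))(\kappa-q)(m-H)\,n\zeta e^{\epsilon}e^{-h}.$$
Together with (2) and (16), this is (15). ∎

### B. Proof of Lemma 1

Take $A>\sup|a|$, so that $\eta_i\ge\theta_i$. On every path,
$$\sum_i\mathbf 1\{\theta_j>\theta_i+J\ \forall j\ne i\}\,\big((\eta_i-\theta_i)\wedge J\big)\ \le\ \min_i\eta_i-\theta^{(1)}\ \le\ \sum_i\mathbf 1\{\theta_j\ge\theta_i\ \forall j\ne i\}\,(\eta_i-\theta_i).$$
The variable $\eta-\theta$ is stochastically dominated by $T(2A)$. Independence and (11) therefore give
$$E[\min_i\eta_i]=E[\theta^{(1)}]+nE[w(\theta)(\eta-\theta)]+o(1).$$

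After time $\theta$, the CUSUM moves as a random walk started at $W_\theta$, except with probability at most $e^{-\ell}$ by (P1). Hence $\eta-\theta$ may be replaced in the last display by $u(h+a(\theta)-W_\theta)$. Taking $a=0$ proves (12).

For bounded $a$, the difference $u(z+a)-u(z)$ is bounded and tends to $a/\mathcal I$ uniformly as $z\to\infty$. By tightness of the overshoot, $z=h-W_\theta$ tends to infinity in probability in the iterated limit. This proves the formula for $E[\min_i\eta_i]$. Conditioning at $\theta$ in the same way, and using $E[e^{z-S_{T(z)}}]\to\zeta$, proves the formula for $E[e^{-W_\eta}]$. The last assertion follows by taking $a$ constant and using (10). ∎

### C. Proof of Lemma 2

Let $m=\lceil h^2\rceil$. For $\nu\ge1$, on $\{c_\nu>0\}$ we have $S_\nu<S_k$ for all $k<\nu$. Since $b$ is nondecreasing, the terms $k<\nu$ in (4) are dominated by the term $k=\nu$ at all later times. So $V$ also starts afresh at $\nu$, and (9) gives
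$$P_\infty(\tau\le m)\le E[e^{-W_\tau}]\sum_{\nu<m}E_\infty[c_\nu]\le(1+o(1))\,\kappa rme^{-h}.$$

In a later block $(s,s+m]$, a crossing that uses an index $k<s$ requires $W_s+\sup_{t>s}(S_t-S_s)\ge h$. By (P1), this has probability at most $(1+h)e^{-h}=o(me^{-h})$. Thus every block contains a crossing of $V$ with probability at most $p=(1+o(1))\kappa rme^{-h}$.

The event of no crossing in a block is decreasing in the independent variables $Z_t$. Such events are positively correlated [20], so $P_\infty(\rho_{h,B}>jm)\ge(1-p)^{nj}$. Summing over $j$ proves the first claim.

For $B=0$, we have $\tau=\theta(h)$, and Lemma 1 allows $r=\zeta$. Conversely, (9) gives
$$p':=P_\infty(\theta(h)\le m)\ge(m-H)(\kappa-p')\,E\big[e^{-W_{\theta(h)}};\theta(h)\le H\big]=(1-o(1))\,\kappa\zeta me^{-h}.$$
Restarting the CUSUM in each block can only postpone a crossing. So $P_\infty(\theta^{(1)}(h)>jm)\le(1-p')^{nj}$, which gives the matching upper bound. ∎

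### D. Proof of Lemma 3

*Step 1: the open-ended test.* Let $v(z)=\inf_sE[s+e^{z-S_s}]$, over stopping times $s\ge0$. This problem is classical [13], [14], and we recall its solution. As a function of $x=e^z$, the continuation cost $\inf_{s\ge1}E[s+xe^{-S_s}]$ is concave, equals one at $x=0$, and is $O(\log x)$ at infinity. The stopping region is therefore $\{z\le z_*\}$ for a finite $z_*$. First entry into this region is optimal, also among randomized rules [13]. Hence
$$v(z)=u(z-z_*)+E\big[e^{z-S_{T(z-z_*)}}\big].$$
By (P2), $v(z)=z^+/\mathcal I+O(1)$ on $\mathbb R$, and as $z\to\infty$,
$$v(z)-u(z)\to\zeta e^{z_*}-z_*/\mathcal I\ \ge\ (1+\log(\mathcal I\zeta))/\mathcal I.$$
Consequently, for $a$ bounded below by a fixed constant,
$$v(z+a)\ge u(z)+\frac{a+1+\log(\mathcal I\zeta)}{\mathcal I}-(1+|a|)\,\varepsilon(z),\tag{17}$$
where $\varepsilon$ is bounded and $\varepsilon(z)\to0$ as $z\to\infty$.

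Since also $v(z)\le e^z$, we have $v(z)\le Ce^{z/2}$. Any rule can be continued optimally from time $J$ if it has not stopped by then. Therefore every stopping time $s$ satisfies
$$E\big[s\wedge J+e^{z-S_s}\mathbf 1\{s\le J\}\big]\ge v(z)-E[v(z-S_J)]\ge v(z)-Ce^{z/2}\omega^J.\tag{18}$$

*Step 2: removing early stops.* Replace $\eta_i$ by $\eta_i\vee\theta_i$. This does not increase $R$. Since $u(z)\le Ce^z$ for $z>0$, it increases the first term of (13) by at most
$$\sum_iE\big[u(\ell-W^i_{\eta_i});\ \eta_i<\theta_i,\ \eta_i\le H\big]\le Ce^{-A}R.$$
This is absorbed by decreasing $\lambda$ by $O(e^{-A})$, which changes the right side of (13) by $o_A(1)$. So we may assume that $s_i:=\eta_i-\theta_i\ge0$.

*Step 3: two sensors rarely arrive together.* Put $Y=(\theta^{(1)}-\theta^{(2)}(\ell_0))^+$ and $\pi_t=P(\theta(\ell_0)\le t<\theta)$. The variable $Y$ counts the times $t$ with $\theta^{(2)}(\ell_0)\le t<\theta^{(1)}$. At each such time, two sensors satisfy $\theta_i(\ell_0)\le t<\theta_i$. Hence $E[Y]\le n^2\sum_t\pi_t^2$.

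With $y=h-\ell_0$, we have $\sum_t\pi_t\le u(y)\le Cy$. By (P1) and time reversal, both $-\inf_kS_k$ and $\max_{s\le t}(S_s-S_t)$ are at most $\log h$, except with probability $2/h$. In that case, $\theta(\ell_0)\le t<\theta$ implies
$$\ell_0-2\log h\le S_t<\ell.$$
This event has probability at most $Cy/\sqrt h$. For $t\ge h/(2\mathcal I)$ use (P3), and for smaller $t$ use Chebyshev's inequality. Therefore
$$E[Y]\le Cy^2/\sqrt h\to0.$$

*Step 4: separating the sensors.* The events
$$\mathcal E_i=\{\theta_i+J\le H,\ \ \theta_j(\ell_0)>\theta_i+J\ \ \forall j\in\mathcal G_L\setminus\{i\}\}$$
are disjoint, and on every path
$$\min\{\min_i\eta_i,\theta^{(2)}(\ell_0),H\}\ge\theta^{(1)}-Y-(\theta^{(1)}-H)^++\sum_i\mathbf 1_{\mathcal E_i}\,(s_i\wedge J).$$
The two subtracted terms have mean $o(1)$, by Step 3 and (P3). Given the data of sensor $i$, the event $\mathcal E_i$ has probability $\hat w(\theta_i)$, where
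$$\hat w(t)=P(\theta(\ell_0)>t+J)^{n-1}\,\mathbf 1\{t+J\le H\}.$$
By (11), $E|\hat w(\theta)-w(\theta)|\to0$. Up to $o(1)$, the left side of (13) is thus at least $E[\theta^{(1)}]$ plus the sum over $i$ of
$$E\Big[\hat w(\theta_i)(s_i\wedge J)+\frac\lambda{\mathcal I}\,e^{h-W^i_{\eta_i}}\,\mathbf 1\{s_i\le J,\ \theta_i+J\le H\}\Big].\tag{19}$$

Condition on the history of sensor $i$ at time $\theta_i$, and write $\hat w=\hat w(\theta_i)$. If $\hat w=0$, bound the integrand below by zero. Otherwise, set $s_i=\infty$ on the event that the random walk of increments after $\theta_i$ reaches $-\ell$ or below by time $s_i$. This raises (19) by at most $Je^{-\ell}$, and it allows the CUSUM to be replaced by that walk started at $W_\theta$.

Now apply (18) at the point $h-W_\theta+a$, with $a=\log(\lambda/(\mathcal I\hat w))$. After multiplication by $\hat w$, its error is at most $Ce^{A/2}\omega^J=o(1)$. Then apply (17), noting that $\hat w(1+|a|)\le C$. It follows that (19) is at least
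$$E\Big[\hat w\,u(h-W_\theta)+\hat w\,\frac{1+\log(\lambda\zeta)-\log\hat w}{\mathcal I}\Big]-C\,E[\varepsilon(h-W_\theta)]-o(1).$$
The term involving $\varepsilon$ is $o_A(1)$, by tightness of the overshoot. Since $u(h-W_\theta)\le u(A)$ and $x\log x$ is uniformly continuous on $[0,1]$, we may replace $\hat w$ by $w(\theta)$. Summing over $i$ and using (10) and (12) gives (13) with error $o_A(1)$. None of the errors depends on the $\eta_i$, and (13) does not involve $A$. Letting $A\to\infty$ completes the proof. ∎

### E. Proof of Theorem 2

By decreasing $K$, assume that $\log K\le\sqrt{\log\gamma}$. Put $h=\log\gamma+C_0$ and $a=h-\log K$. A sensor in $\mathcal G_L$ sends an alarm in an even slot if $W_t\ge h$, and in an odd slot if $W_t\ge a$. The other sensors stay silent. The fusion center stops on one alarm in an even slot, on two alarms in the same odd slot, or when it has received $K$ alarms in total. No sensor needs more than $K$ alarms.

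By (P1) and Markov's inequality,
$$P_\infty(\rho\le t)\le t\,(ne^{-h}+n^2e^{-2a}+ne^{-a}/K)\le Cte^{-h}.$$
A bound $P_\infty(\rho\le t)\le pt$ for all $t$ implies $\mathrm{ARL}\ge1/(2p)$. So the ARL is at least $\gamma$ for a large constant $C_0$.

Earlier observations can only increase the CUSUMs. Using $\bar\theta$ from (P1), we get
$$\mathrm{EDD}(\rho)\le E[\theta^{(1)}(h)\wedge\theta^{(2)}(a)]+C=D(h)-\sum_tP\big(\theta^{(2)}(a)\le t<\theta^{(1)}(h)\big)+C.$$

Let $\mathcal T=\{t:|t-h/\mathcal I|\le C_1\sqrt h\}$ and $\pi_t=P(\theta(a)\le t<\theta(h))$. By (P2), for large $C_1$, both $\theta(a)$ and $\theta(h)$ lie in $\mathcal T$ with probability at least $3/4$. By tightness of the overshoot and the law of large numbers, $\theta(h)-\theta(a)\ge(\log K)/(2\mathcal I)$ with probability tending to one. Thus $\sum_{t\in\mathcal T}\pi_t\ge c\log K$. Also $P(\theta(h)>t)\ge c$ on $\mathcal T$. By independence and the Cauchy-Schwarz inequality, the sum in the last display is at least
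$$\sum_{t\in\mathcal T}\pi_t^2\,P(\theta(h)>t)^{n-2}\ge c\,\frac{(\log K)^2}{\sqrt h}\to\infty.$$
Since $D(h)=\mathrm{EDD}^*(\gamma,1)+O(1)$ by Theorem 1 and Lemma 1, the result follows. ∎

### F. Proof of Theorem 3

*Converse.* Take a scheme with $\mathrm{ARL}\ge\gamma$, and use blocks of length $H=\lceil2(\log\gamma)/\mathcal I\rceil$. For a block that begins before stopping, let $p$ and $q$ be the conditional $P_\infty$-probabilities that it contains the stopping time and an alarm, respectively. The expected sum of $p+q/K$ over these blocks is at most $N+1$. Their expected number is at least $\gamma/H$. Hence some block has, on a set of pasts of positive probability,
$$p+q/K\le(N+1)H/\gamma.$$
Condition on such a past, move the origin to the start of the block, and let the change occur there. Put
$$h'=\log\gamma-3\log\log\gamma,\qquad a'=h'-\beta\log\gamma.$$

Let $\alpha_i$ be the next alarm time of sensor $i$. Since $S_t\le W_t$, a change of measure gives
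$$P\big(\alpha_i\le H,\ \alpha_i<\theta_i(a')\big)\le e^{a'}q=O((\log\gamma)^{-2}).$$

For $t\le H$ and a set $\mathcal D$ of sensors, let $F_{t,\mathcal D}$ be the event that $\rho=t$ and $\{i:\alpha_i\le t\}=\mathcal D$. It is the intersection of an event determined by the sensors in $\mathcal D$ with the silence of all others. That silence has $P_\infty$-probability at least $1-q\ge1/2$. Changing measure only for the sensors in $\mathcal D$ gives
$$P\Big(F_{t,\mathcal D},\ \sum_{i\in\mathcal D}S_t^i<h'\Big)\le2e^{h'}P_\infty(F_{t,\mathcal D}).$$
The sum over $t$ and $\mathcal D$ is at most $2e^{h'}p=O((\log\gamma)^{-2})$. Consequently, $\mathrm{EDD}(\rho)\ge E[T_*\wedge H]-o(1)$, where
$$T_*=\inf\Big\{t:\ \text{some }\mathcal D\text{ has }\max_{i\in\mathcal D}\theta_i(a')\le t\ \text{ and }\sum_{i\in\mathcal D}S_t^i\ge h'\Big\}.$$

Suppose that the weakest type in $\mathcal D$ is $l$. By (P3), with probability tending to one, the two conditions require $t/\log\gamma$ to be at least $(1-\beta)/\mathcal I_l-o(1)$ and $1/\mathcal J_l-o(1)$, respectively. This proves the lower bound in (6).

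Now assume (7), which says that
$$t_\gamma\big(\mathcal J_{l+1}+(M-1)\mathcal I_l\big)<\log\gamma<t_\gamma\big(\mathcal J_{l+1}+M\mathcal I_l\big),$$
with gaps proportional to $\log\gamma$. Fix a small $\delta>0$. By (P3), outside an event of probability $o(1/\log\gamma)$, every set $\mathcal D$ meeting both conditions by time $(1+\delta)t_\gamma$ contains no sensor of type below $l$. By the left inequality, it then contains at least $M$ sensors of type $l$. So $T_*$ is at least the minimum of $(1+\delta)t_\gamma$ and the $M$-th smallest $\theta_i(a')$ in $\mathcal G_l$. The lower bound in (8) follows from (1) and (P3).

*Achievability.* Sensors of type $j\ge l$ send an alarm whenever $W_t\ge h_j$, and the others stay silent. In both rules below, every $h_j$ is at least $(1-\beta)\log\gamma+C_0$ for large $\gamma$. By (P1) and Markov's inequality, $K$ alarms accumulate by time $t$ with $P_\infty$-probability at most $Ne^{-C_0}t/\gamma$.

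For (6), take a minimizing $l$, set $h_j=\mathcal I_jd(\beta)\log\gamma+C_0$, and stop when all active sensors send an alarm in the same slot. By (P1), this has $P_\infty$-probability at most $e^{-C_0}/\gamma$ in each slot. Thus the ARL is at least $\gamma$ for large $C_0$. The delay is at most the mean of the largest of the corresponding times $\bar\theta_i(h_j)$. By (P1) and (P3), this is at most $(1+o(1))d(\beta)\log\gamma$.

For (8), set $h_l=\mathcal I_lt_\gamma+C_0$ and $h_j=(1-\delta)\mathcal I_jt_\gamma$ for $j>l$, with $\delta$ small. Stop when the KLDs of the sensors sending alarms in one slot sum to at least $\mathcal J_{l+1}+M\mathcal I_l$. By (7), the thresholds of any such set sum to at least $(1+\delta)\log\gamma$. So the ARL is again at least $\gamma$ for large $C_0$ and $\gamma$.

This rule has stopped once all stronger sensors and $M$ sensors of type $l$ have passed their times $\bar\theta_i$. Compare both kinds of times with $(1-\delta/2)t_\gamma$. By (P1) and (P3), waiting for the stronger sensors adds only $O(1)$ to the mean of the $M$-th smallest $\theta_i(h_l)$ in $\mathcal G_l$. Equation (1) then gives (8). ∎
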